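# How Much Inverse Probability Weighting Does Kernel $\epsilon$-Greedy Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel $\epsilon$-greedy algorithm of Arya and Sriperumbudur fits each arm by kernel ridge regression, dividing every observation by the probability $\pi$ with which its arm was drawn. Since the model is well specified, one might hope to drop these weights. We show that this is impossible, and we find how far the weights can be reduced. Let the weights be $\pi^{-\theta}$, the covariance eigenvalues at most $j^{-\alpha}$, and the exploration probabilities of order $t^{-\beta}$. Some polynomial regularization schedule gives sublinear worst-case regret if and only if $\beta(1-\theta)<\alpha/(\alpha+1)$. For $\theta\le 1/(\alpha+1)$ we determine the best regret over all polynomial schedules, up to constant factors. Its exponent improves strictly with $\theta$ and reaches the guarantee for full weighting at $\theta=1/(\alpha+1)$. The lower bounds use i.i.d. covariates and Gaussian errors, and the bias behind them is produced by the algorithm's own greedy choices.

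**MSC 2010 subject classification:** Primary: 62L10; Secondary: 62G08, 68T05.

**Keywords and phrases:** Contextual bandits, $\epsilon$-greedy, kernel ridge regression, inverse probability weighting, adaptive sampling bias, regret lower bound

## 1 Introduction

A physician who assigns treatments by an $\epsilon$-greedy rule usually gives each patient the treatment that currently looks best, and tries the alternative with a small probability $\epsilon_t$. The patients who receive a treatment are therefore selected by that treatment's earlier outcomes. Arya and Sriperumbudur (2023), cited below as [AS], study this procedure when the mean rewards lie in a reproducing kernel Hilbert space (RKHS). They correct for the selection by inverse probability weighting. They obtain consistency and sublinear regret for $\epsilon_t=t^{-\beta}$ with any $\beta\in(0,1)$.

The weights are a natural place to look for an improvement. They grow like $t^\beta$, so a few exploratory observations can dominate the fit. Moreover, weighting is usually motivated by misspecification, and the model of [AS] is correct. This suggests that the weights might be only a device of the proof.

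We show that they are necessary. Greedy sampling leaves a small negative bias in each direction of the RKHS that the data are beginning to resolve. There are polynomially many such directions, and their biases can add up faster than exploration corrects them. To measure how much weighting prevents this, we study the weights $\pi^{-\theta}$ for $0\le\theta\le1$.

### 1.1 Contributions

Let $\alpha>1$ be the eigenvalue decay exponent, and put $\theta^*=1/(\alpha+1)$.

- We bound the estimation error and the regret for every $\theta\in[0,1]$, assuming only finite error variance (Theorems 1 and 2). Every $\theta\ge\theta^*$ retains the estimation rate of [AS]. In particular, square-root weights suffice for all $\alpha$.
- Our main result, Theorem 3, is a matching lower bound for $\theta\le\theta^*$. It holds for all polynomial exploration and regularization schedules. Without weights, if $\beta\ge\alpha/(\alpha+1)$, every polynomial regularization schedule has linear regret on some fixed instance.
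- The loss persists under optimal tuning (Corollary 4). For example, take $\alpha=2$ and the strongest source condition allowed in [AS], where their regret bound is $T^{5/6}$. The best regret without weights is of order exactly $T^{3/4}$, whereas every $\theta\ge1/3$ achieves $O(T^{5/7})$.

### 1.2 Related work

Dimakopoulou et al. (2019) and Chen et al. (2021) use inverse probability weights in linear bandits to protect against misspecification. Bibaut et al. (2021) give risk bounds for weighted estimators over general classes. Hadad et al. (2021) and Zhang et al. (2021) use square-root weights to obtain asymptotic normality. For independent data under covariate shift, unweighted kernel ridge regression is minimax optimal when the model is correct and the likelihood ratio is bounded (Ma et al., 2023; see also Gogolashvili et al., 2023). Theorem 3 shows that this conclusion does not extend to $\epsilon$-greedy data.

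The negative bias of bandit sample means is studied by Nie et al. (2018) and Shin et al. (2019). Its accumulation over many groups resembles the bias in dynamic panel regression (Nickell, 1981). Hamidi and Bayati (2020) add up biases from many blocks to make linear Thompson sampling fail, using a prescribed sequence of action sets.

The closest lower bounds for kernel regression are those of Lattimore (2023) and Hu and Simchi-Levi (2026). They show that an adaptive design can inflate the error at one point by the square root of the information gain. Our kernel, like that of Hu and Simchi-Levi, couples one distinguished coefficient to many others. In those works, an adversary computes the design points from past residuals. Here the covariates are i.i.d., both arms are explored everywhere, and the only adaptivity is the greedy rule. A regret bound also requires the bias to persist at all times, although it feeds back into the decisions that create it.

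Our upper bounds use known tools: the log-determinant argument of Lai and Wei (1982), and the usual passage from $L^2$ error to $\epsilon$-greedy regret (see Foster and Rakhlin, 2023). At $\theta=1$, the improvement over [AS] comes from using the $L^2$ norm, and we do not claim it as a new idea. To our knowledge, the threshold $\theta^*$ and the lower bounds are new.

### 1.3 Organization

Sections 2 and 3 give the model and the algorithm. Section 4 treats the estimation error. Section 5 contains the regret bounds and the hard instance. Section 6 discusses limitations, and Section 7 contains the proofs.

## 2 Background and problem setup

### 2.1 Notations

We write $\|\cdot\|_{\mathcal H}$ for the RKHS norm and $\|\cdot\|_2$ for the $L^2(P_X)$ norm. For a positive operator $A$, let $\|g\|_A^2=\langle g,Ag\rangle$. The semidefinite order is $\preceq$, and $A+\lambda$ means $A+\lambda I$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the positive constants $c,C$ may depend on $\alpha,\gamma,\theta$ and the schedules. They do not depend on the time, the horizon or the instance.

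### 2.2 Problem setup

There are two arms, $0$ and $1$. The covariates $X_t$ are i.i.d. with law $P_X$. Pulling arm $a_t$ gives the reward $y_t=f_{a_t}(X_t)+e_t$, where $f_0,f_1$ lie in the separable RKHS $\mathcal H$ of a kernel $k$. Let $\Sigma=\mathbb E[k(\cdot,X)\otimes k(\cdot,X)]$, with eigenvalues $\eta_1\ge\eta_2\ge\cdots$. Fix $\alpha>1$ and $0<\gamma\le1/2$, and put $r=\gamma+1/2$. We use the assumptions of [AS] with normalized constants.

**(A1)** Given the past, $X_t$ and $a_t$, the error $e_t$ has a law that depends only on $a_t$, with mean zero and variance at most one.

**(A2)** $\sup_xk(x,x)\le1$, and $\eta_j\le j^{-\alpha}$ for all $j$.

**(A3)** $f_i=\Sigma^\gamma\tilde f_i$ with $\|\tilde f_i\|_{\mathcal H}\le1$, for $i=0,1$.

The regret and the worst-case expected regret are
$$
R_T=\sum_{t=1}^T\Big(\max_if_i(X_t)-f_{a_t}(X_t)\Big),\qquad \mathcal R_T=\sup\mathbb ER_T .
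$$
The supremum is over all instances, including the kernel, that satisfy (A1)–(A3).

## 3 Kernel $\epsilon$-greedy algorithm & partially weighted estimator

Fix $\theta\in[0,1]$ and set $\hat f_{i,0}=0$. Round $t$ has three steps.

1. Observe $X_t$ and find $A_t=\arg\max_i\hat f_{i,t-1}(X_t)$, breaking ties by a fair coin.
2. Draw an independent $J_t\sim\mathrm{Bernoulli}(\epsilon_t)$. If $J_t=0$, pull $a_t=A_t$ and set $\pi_t=1-\epsilon_t$. Otherwise pull $a_t=1-A_t$ and set $\pi_t=\epsilon_t$.
3. Put $\omega_t=\pi_t^{-\theta}$ and compute, for both arms,
$$
\hat f_{i,t}=\arg\min_{f\in\mathcal H}\ \frac1t\sum_{s=1}^t1\{a_s=i\}\,\omega_s\,(y_s-f(X_s))^2+\lambda_t\|f\|_{\mathcal H}^2 .
$$

The estimator analyzed in [AS] is the case $\theta=1$, and ordinary kernel ridge regression is the case $\theta=0$. We consider deterministic polynomial schedules:
$$
\epsilon_t\le\tfrac12,\qquad\epsilon_t\asymp t^{-\beta},\qquad\lambda_t\asymp t^{-\nu},\qquad 0<\beta<1,\quad\nu\in\mathbb R .
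$$
A uniformly randomized initial phase corresponds to $\epsilon_t=1/2$ for $t\le t_0$. Throughout, we write
$$
\rho=\beta(1-\theta),\quad q=(1-\theta)(1+1/\alpha),\quad w_t=t^{\beta\theta},\quad W_t=t^{1-\rho},\quad\ell_t=t^{\rho-\nu}.
$$
Up to constants, $w_t$ is the weight of one exploratory observation, $W_t$ is the total weight of all of them, and $\ell_t\asymp t\lambda_t/W_t$ is the regularization relative to that total. Note that $q\le1$ exactly when $\theta\ge\theta^*$.

**Remark 1.** The proofs use only three properties of the weights. The weight $\omega_t\ge1$ is determined by $t$ and $J_t$; it is $1+O(\epsilon_t)$ when $J_t=0$; and it is of order $w_t$ when $J_t=1$. Inverse probability weights clipped at a constant therefore behave like $\theta=0$.

## 4 Estimation error: Convergence rates

**Theorem 1.** *Suppose (A1)–(A3) hold and $\rho<\nu<1-\beta\theta$. For each $t$ there is an event $\mathcal E_t$ with $\mathbb P(\mathcal E_t^c)\lesssim1/t$ such that, for $i=0,1$,*
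$$
\mathbb E\Big[\big(\|\hat f_{i,t}-f_i\|_2^2+\ell_t\|\hat f_{i,t}-f_i\|_{\mathcal H}^2\big)1_{\mathcal E_t}\Big]\lesssim\ell_t^{2r}+\frac{\ell_t^{-1/\alpha}}{t\epsilon_t}+\frac{\ell_t^{-1/\alpha}}{t\epsilon_t^{\,q}}.\tag{1}
$$
*If $A_t$ is replaced by a fixed function of $X_t$, the bound on the $L^2$ error holds without the last term.*

The first two terms in (1) are the bias and variance of kernel ridge regression with $t\epsilon_t$ observations (Caponnetto and De Vito, 2007). The last term accounts for adaptivity, and it dominates the second when $\theta<\theta^*$.

**Remark 2.** For $\theta\ge\theta^*$, the choice $\ell_t\asymp(t\epsilon_t)^{-\alpha/(2r\alpha+1)}$ gives
$$
\|\hat f_{i,t}-f_i\|_{\mathcal H}=O_P\big((t\epsilon_t)^{-\gamma\alpha/(2\gamma\alpha+\alpha+1)}\big).
$$
This is the rate in Theorem 1 of [AS], obtained here with smaller weights.

## 5 Regret analysis

Put $\bar q=\max\{1,q\}$ and
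$$
\zeta=\max\left\{0,\ \min\left\{\beta,\ r(\nu-\rho),\ \frac12\Big(1-\beta\bar q-\frac{\nu-\rho}{\alpha}\Big)\right\}\right\}.\tag{2}
$$

**Theorem 2.** *If $0\le\theta\le1$ and $\rho<\nu<1-\beta\theta$, then $\mathcal R_T\lesssim T^{1-\zeta}$.*

Our main result shows that neither theorem can be improved when $\theta\le\theta^*$.

**Theorem 3.** *Let $0\le\theta\le\theta^*$, and fix any polynomial schedules. The following hold with standard Gaussian errors.*

*(i) $\mathcal R_T\gtrsim T^{1-\zeta}$.*

*(ii) If $\zeta=0$, there is a single instance satisfying (A1)–(A3) on which $\liminf_TR_T/T>0$ with positive probability. If also $\nu>\rho$, then $\liminf_t\|\hat f_{1,t}-f_1\|_2>0$ on the same event.*

*(iii) If $\nu>\rho$, then for each large $T$ there is an instance satisfying (A1)–(A3) on which, with probability at least $c$,*
$$
\|\hat f_{1,T}-f_1\|_2^2\gtrsim\min\Big\{1,\ \ell_T^{2r}+\frac{\ell_T^{-1/\alpha}}{T\epsilon_T^{\,q}}\Big\}.
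$$

**Corollary 4.** *(i) For given $\theta\in[0,1]$ and $\beta\in(0,1)$, some $\nu$ gives $\mathcal R_T=o(T)$ if and only if $\beta(1-\theta)<\alpha/(\alpha+1)$. Hence the full range $0<\beta<1$ of [AS] is available if and only if $\theta\ge\theta^*$.*

*(ii) Let*
$$
\zeta^*(\theta)=\frac{r\alpha}{3r\alpha+1+r\max\{0,\,1-(\alpha+1)\theta\}}.
$$
*The choice $\beta=\zeta^*(\theta)$, $\nu=\rho+\beta/r$ gives $\mathcal R_T\lesssim T^{1-\zeta^*(\theta)}$. If $\theta\le\theta^*$, then all polynomial schedules have $\mathcal R_T\gtrsim T^{1-\zeta^*(\theta)}$.*

**Remark 3.** Take $\theta=0$ and $\alpha/(\alpha+1)\le\beta<\nu<1$. By Theorem 1, the unweighted estimator is $L^2$-consistent whenever $A_t$ is a fixed function of $X_t$. By Theorem 3(ii), it can be inconsistent when $A_t$ is the greedy arm. The failure is thus caused by adaptivity, and unbalanced sampling alone cannot produce it.

### 5.1 The hard instance

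Suppose $\theta\le\theta^*$ and $\nu>\rho$. Define
$$
\bar\alpha=\max\Big\{\alpha,\frac{\nu}{1-\rho}\Big\},\qquad\kappa=\frac{\rho\bar\alpha}{2\nu},\qquad\xi=\min\{\kappa,\bar\alpha-1\},
$$
$$
m_t=t^{\nu/\bar\alpha},\qquad h_t=\sqrt{m_t/W_t},\qquad Z_t=h_tW_t=\sqrt{m_tW_t}.
$$
Then
$$
0<2\kappa<\bar\alpha,\quad tm_t^{-2\kappa}=W_t,\quad m_t^{-\bar\alpha}\asymp\lambda_t,\quad h_t^2=\min\{1,t^{-(1-\rho-\nu/\alpha)}\}.\tag{3}
$$
Also $\nu/\alpha>\rho/\alpha\ge\beta\theta$ and $1-\rho>\beta\theta$. So $m_t/w_t$ grows polynomially, and
$$
\sqrt{w_tW_t}\,\log t=o(Z_t).\tag{4}
$$

For $j\ge1$, let $p_j=c_\xi j^{-1-\xi}$, where $c_\xi$ is chosen so that $\sum_jp_j=1/2$. Let
$$
u_j=j^{\xi/2-\kappa}\le1,\qquad v_j=j^{(1+\xi-\bar\alpha)/2}\le1,\qquad v_0=\ell_T^{1/2}\le1 .
$$
The covariate space is countable and discrete. It has two *common* points $x_*,x_0$ and, for each $j\ge1$, a *cell* consisting of two points $(j,\pm)$. With an orthonormal basis $\psi_*,\psi_0,\psi_1,\dots$ and a small constant $\delta\le1/2$, the probabilities and features are as follows.

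| covariate $x$ | probability | feature $\phi(x)$ |
|---|---|---|
| $x_*$ | $1/4$ | $\psi_*$ |
| $x_0$ | $1/4$ | $\psi_*+v_0\psi_0$ |
| $(j,\pm)$ | $(1\pm\delta)p_j/2$ | $\pm(u_j\psi_*+v_j\psi_j)$ |

The kernel is $k(x,x')=c_k\langle\phi(x),\phi(x')\rangle$ with $c_k=3^{-\alpha}/4$. For small constants $c_\Delta\le c_\Gamma\le1$, put
$$
\Gamma=c_\Gamma\ell_T^r,\qquad\Delta=c_\Delta(\Gamma+\delta h_T),\qquad f_0=0,\qquad f_1=\big\langle\Delta\psi_*-(\Gamma/v_0)\psi_0,\ \phi\big\rangle .
$$
Arm 1 is better than arm 0 at $x_*$ by $\Delta$.

If $h_t\equiv1$, we also use a *horizon-free version*. It omits $\psi_0$ and sets $v_0=\Gamma=0$, $\Delta=c_\Delta\delta$ and $T=\infty$.

The idea is as follows. At time $t$, about $m_t$ cells have just enough data to compete with the penalty. In such a cell, an arm with positive errors is pulled slightly more often, so its positive errors are diluted more than its negative ones. These cells together contribute about $-\delta Z_t$ to the estimating equation for the shared coefficient of $\psi_*$. If arm 1 is pulled at the common points only through exploration, this coefficient is supported by weight of order $W_t$. Its bias is then about $-\delta h_t$, which keeps arm 1 from becoming greedy there. The point $x_0$ adds the ordinary regularization bias.

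**Remark 4.** If $\alpha\ge2$, then $\xi=\kappa$, and the horizon-free version satisfies $P_X(0<|f_1-f_0|\le l)\lesssim(l/\Delta)^2$. So the margin condition of [AS] does not prevent linear regret.

## 6 Discussion

The weights in [AS] can be reduced from $\pi^{-1}$ to $\pi^{-1/(\alpha+1)}$ without losing the estimation rate or any exploration exponent $\beta\in(0,1)$. No smaller power has this property. Since $\theta^*\uparrow1/2$ as $\alpha\downarrow1$, the square root is the smallest power that works for all $\alpha$.

The lower bounds concern this family of algorithms with deterministic polynomial schedules, in the worst case over kernels. The hard instance depends on the schedules. We do not treat data-driven regularization or particular kernels such as the Matérn family. For $\theta>\theta^*$ we prove only upper bounds, and we do not claim that $\zeta^*(\theta)$ is the best exponent there.

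## 7 Proofs

We begin with two lemmas for the upper bounds. Write $k_s=k(\cdot,X_s)$, and let $\hat\Sigma=t^{-1}\sum_{s\le t}1\{a_s=i\}\pi_s^{-1}k_s\otimes k_s$. As observed in [AS], each summand has conditional mean $\Sigma$.

**Lemma 1.** *If $\rho<\nu<1-\beta\theta$, then $\hat\Sigma+\ell_t\succeq\frac14(\Sigma+\ell_t)$ with probability at least $1-C/t$.*

*Proof.* We use the matrix Freedman inequality (Tropp, 2011, Theorem 1.2). It says that self-adjoint $d\times d$ martingale differences with $\Xi_s\preceq I$ and $\sum_s\mathbb E_{s-1}\Xi_s^2\preceq vI$ satisfy
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_s\Xi_s\Big)\ge x\Big)\le d\exp\Big(-\frac{x^2/2}{v+x/3}\Big).
$$
Write $\ell=\ell_t\in[1/t,1]$. Let $P$ project onto the first $d=\lceil t^{2/(\alpha-1)}\rceil$ eigenvectors of $\Sigma$, or onto $\mathcal H$ if its dimension is smaller. Put $\varphi_s=(\Sigma+\ell)^{-1/2}Pk_s$ and
$$
\Xi_s=\mathbb E[\varphi_s\otimes\varphi_s]-1\{a_s=i\}\pi_s^{-1}\varphi_s\otimes\varphi_s .
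$$
Then $\Xi_s\preceq I$ and $\mathbb E_{s-1}\Xi_s^2\preceq(\epsilon_s\ell)^{-1}I$. Taking $x=t/2$ gives $P\hat\Sigma P\succeq\frac12P\Sigma P-\frac\ell2$, except with probability $d\exp(-ct^{1-\beta\theta-\nu})\lesssim1/t$.

Next, $\mathbb E\operatorname{Tr}(P^\perp\hat\Sigma P^\perp)=\sum_{j>d}\eta_j\lesssim t^{-2}$. So this trace is at most $\ell/4$, except with probability $C/t$. Finally, $P\Sigma P\succeq\Sigma-\ell$, because $\eta_{d+1}\le\ell$. The inequality $(x+y)^2\ge x^2/2-y^2$ now gives
$$
\hat\Sigma\succeq\tfrac12P\hat\Sigma P-P^\perp\hat\Sigma P^\perp\succeq\tfrac14\Sigma-\tfrac34\ell.\qquad\square
$$

**Lemma 2.** *Assume (A2). Let $\varphi_s\in\mathcal H$ be bounded random vectors with $\mathbb E\sum_{s\le t}\varphi_s\otimes\varphi_s\preceq n\Sigma$. Suppose that, given the past and $\varphi_s$, the scalar $\tilde e_s$ has mean zero and variance at most $v$. For $\Lambda>0$, let $G_s=\Lambda+\sum_{s'\le s}\varphi_{s'}\otimes\varphi_{s'}$. Then*
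$$
\mathbb E\Big\|\sum_{s\le t}\tilde e_s\varphi_s\Big\|_{G_t^{-1}}^2\lesssim v\,(n/\Lambda)^{1/\alpha}.
$$

*Proof.* Expand the square in the last summand. The cross term has mean zero, and $G_t^{-1}\preceq G_{t-1}^{-1}$. By induction, the left side is at most $v\,\mathbb E\sum_s\|\varphi_s\|_{G_s^{-1}}^2$. Moreover,
$$
\|\varphi_s\|^2_{G_s^{-1}}=1-\frac{\det(G_{s-1}/\Lambda)}{\det(G_s/\Lambda)}\le\log\frac{\det(G_s/\Lambda)}{\det(G_{s-1}/\Lambda)} .
$$
Sum over $s$, and apply the Hadamard and Jensen inequalities in an eigenbasis of $\Sigma$:
$$
\mathbb E\log\det(G_t/\Lambda)\le\sum_j\log\Big(1+\frac{n\eta_j}\Lambda\Big)\le\int_0^\infty\log\Big(1+\frac n\Lambda x^{-\alpha}\Big)dx\lesssim\Big(\frac n\Lambda\Big)^{1/\alpha}.\qquad\square
$$

### 7.1 Proof of Theorem 1

Fix an arm $i$, and put $\Lambda=t\lambda_t\asymp W_t\ell_t$,
$$
V=\sum_{s\le t}1\{a_s=i\}\omega_sk_s\otimes k_s,\qquad S=\sum_{s\le t}1\{a_s=i\}\omega_se_sk_s .
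$$
Then $\hat f_{i,t}-f_i=(V+\Lambda)^{-1}(S-\Lambda f_i)$. Let $\mathcal E_t$ be the event that the conclusion of Lemma 1 holds for both arms. Since $\omega_s\gtrsim t^{-\rho}/\pi_s$ for $s\le t$, on $\mathcal E_t$ we have $V+\Lambda\succeq cW_t(\Sigma+\ell_t)$. Hence
$$
\|\hat f_{i,t}-f_i\|^2_{\Sigma+\ell_t}\lesssim W_t^{-1}\|S\|^2_{(V+\Lambda)^{-1}}+\ell_t^2\|f_i\|^2_{(\Sigma+\ell_t)^{-1}} .
$$
The left side is the error appearing in (1). By (A3), the last term is at most $\ell_t^{2}\ell_t^{2\gamma-1}=\ell_t^{2r}$.

Split $S=S^0+S^1$ and $V=V^0+V^1$ according to the value of $J_s$. Then
$$
\|S\|^2_{(V+\Lambda)^{-1}}\le2\|S^0\|^2_{(V^0+\Lambda)^{-1}}+2\|S^1\|^2_{(V^1+\Lambda)^{-1}} .
$$
Apply Lemma 2 to each part, with $\varphi_s=\sqrt{\omega_s}k_s$ and $\tilde e_s=\sqrt{\omega_s}e_s$ in the relevant rounds and zero otherwise. The greedy part has $v\lesssim1$ and $n\lesssim t$. The exploratory part has $v\lesssim w_t$ and $n\lesssim W_t$. Therefore
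$$
W_t^{-1}\,\mathbb E\|S\|^2_{(V+\Lambda)^{-1}}\lesssim\frac{\lambda_t^{-1/\alpha}+w_t\ell_t^{-1/\alpha}}{W_t}\asymp\frac{\ell_t^{-1/\alpha}}{t\epsilon_t^{\,q}}+\frac{\ell_t^{-1/\alpha}}{t\epsilon_t},
$$
which proves (1).

If $A_s$ is a fixed function of $X_s$, condition on all covariates and arms. The conditional covariance of $S$ is at most $Cw_tV$. On $\mathcal E_t$, the conditional mean of $\|(V+\Lambda)^{-1}S\|_2^2$ is then at most
$$
Cw_t\operatorname{Tr}\big(\Sigma(V+\Lambda)^{-1}\big)\lesssim\frac{w_t}{W_t}\operatorname{Tr}\big(\Sigma(\Sigma+\ell_t)^{-1}\big)\lesssim\frac{\ell_t^{-1/\alpha}}{t\epsilon_t}.\qquad\square
$$

### 7.2 Proof of Theorem 2

Since $|f_i|\le1$, the regret in round $t+1$ is at most
$$
2J_{t+1}+2\cdot1_{\mathcal E_t^c}+1_{\mathcal E_t}\sum_i|\hat f_{i,t}-f_i|(X_{t+1}),
$$
and it is also at most $2$. The covariate $X_{t+1}$ is independent of the past. By (1) and the Cauchy–Schwarz inequality, the expected regret in this round is $O(t^{-\zeta})$. Summing over $t$ proves the theorem, since $\zeta<1$. $\square$

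### 7.3 Proof of Theorem 3

Each arm is pulled with probability at least $\epsilon_t$ in round $t$. An instance with one covariate and a constant gap therefore gives
$$
\mathcal R_T\gtrsim T^{1-\beta}.\tag{5}
$$
In particular, it suffices to consider large $T$.

#### Step 1: The frozen process

Each instance below has a common point $x_*$. We condition on the first round, and suppose that
$$
X_1=x_*,\qquad a_1=1,\qquad\omega_1e_1=-M,\qquad M\ge M_0,\tag{6}
$$
where $M_0$ is a constant chosen last. The probability of (6) is positive and does not depend on $T$.

The *frozen process* follows the algorithm, except that from round 2 on it sets $A_t=0$ whenever $X_t$ is common. We say that *lock-in* occurs if, in this process,
$$
\hat f_{1,t}(x)<\hat f_{0,t}(x)\quad\text{for all common }x\text{ and all }1\le t\le T.\tag{7}
$$
On this event, the frozen and actual processes agree up to time $T$ when driven by the same randomness. We will show that lock-in, together with the estimates below, has conditional probability at least $1/2$. From now on we work with the frozen process.

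A statement about time $t$ holds *eventually* if the probability that it fails for some $t\ge t_1$ tends to zero as $t_1\to\infty$, uniformly in $T$, $M$ and $\Delta$. A random term is $o(Z_t)$ if, for each $c>0$, its absolute value is eventually at most $cZ_t$. We use $o(h_t)$ in the same way. The required $t_1$ may depend on $\delta$, but constants implicit in $\lesssim$ and $\asymp$ do not.

Let $j_s\in\{*,0,1,2,\dots\}$ be the index of $X_s$. Let $\sigma_s$ be its sign, with $\sigma_s=1$ at common points. Define
$$
N_{ij,t}=\sum_{s\le t}1\{a_s=i,j_s=j\}\,\omega_s,\qquad S_{ij,t}=\sum_{s\le t}1\{a_s=i,j_s=j\}\,\omega_s\sigma_se_s .
$$
We omit the time subscript when it equals $t$. For a common index $j$, eventually
$$
N_{1j}\asymp W_t,\quad N_{0j}\asymp t,\quad|S_{1j}+M1\{j=*\}|\le\sqrt{w_tW_t}\log t,\quad|S_{0j}|\le\sqrt t\log t.\tag{8}
$$
Indeed, $N_{1j}$ is a sum of independent terms bounded by $Cw_t$, its mean is of order $W_t$, and $W_t/w_t=t^{1-\beta}$. Bernstein's inequality gives the first claim. Given all $(X_s,J_s)$, the sum in the third claim is centered Gaussian with variance at most $Cw_tN_{1j}$. Arm 0 is treated in the same way, with bounded weights. All failure probabilities are summable in $t$.

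#### Step 2: The case $\nu\le\rho$

Here $\zeta=0$. Take the single covariate $x_*$, with $k(x_*,x_*)=\varsigma$ for a small constant $\varsigma$. Let $f_0=\mu$ and $f_1=2\mu$, where $\mu=\varsigma^r/2$. Assumptions (A1)–(A3) hold, and
$$
\hat f_{i,t}=\frac{f_iN_{i*}+S_{i*}}{N_{i*}+\tau},\qquad\tau=\frac{t\lambda_t}\varsigma\ge\frac{cW_t}{\varsigma} .
$$
By (8), eventually $\hat f_{1,t}\le C\mu W_t/\tau$ and $\hat f_{0,t}\ge c\mu\min\{1,t/\tau\}$, with $c,C$ independent of $\varsigma$. Since $W_t=o(t)$, a small $\varsigma$ makes $\hat f_{1,t}<\hat f_{0,t}$ eventually.

Choose $t_1$ so that these statements hold for all $t\ge t_1$ with probability at least $3/4$. For large $M_0$, the term $-M$ in $S_{1*}$ gives $\hat f_{1,t}<\hat f_{0,t}$ for all $t<t_1$, also with probability at least $3/4$. On both events, lock-in holds with $T=\infty$, and the regret is linear by (8). This proves the theorem for $\nu\le\rho$.

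In the remaining steps, $\nu>\rho$ and the instance is that of Section 5.1.

#### Step 3: The assumptions and the normal equations

Identify $f=\langle\vartheta,\phi\rangle$ with $\vartheta$. Then $\|f\|_{\mathcal H}^2=\|\vartheta\|^2/c_k$ and $\Sigma=c_k\mathbb E[\phi\otimes\phi]$. In the basis $\psi_*,\psi_0,\psi_1,\dots$,
$$
\tfrac1{12}\operatorname{diag}(1,v_0^2,0,0,\dots)\preceq\mathbb E[\phi\otimes\phi]\preceq\operatorname{diag}(2,1,1^{-\bar\alpha},2^{-\bar\alpha},\dots).
$$
The lower bound uses only the common points. The upper bound uses $(x+y)^2\le2x^2+2y^2$ and $p_jv_j^2\le j^{-\bar\alpha}/2$. With our choice of $c_k$, it gives (A2).

Since $x\mapsto x^{2\gamma}$ is operator monotone, the lower bound gives
$$
|\langle f_1,g\rangle_{\mathcal H}|\le C(\Delta+c_\Gamma)\|\Sigma^\gamma g\|_{\mathcal H}\qquad\text{for all }g\in\mathcal H .
$$
By the Riesz representation theorem, (A3) holds once $c_\Gamma$ is small.

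Put $\Lambda_t=t\lambda_t/c_k$, $u_*=u_0=1$, $v_*=0$, and
$$
\tau_j=\frac{\Lambda_t}{v_j^2},\qquad g_{ij}=\frac{\tau_j}{N_{ij}+\tau_j}.
$$
When $v_j=0$, we take $\tau_j=\infty$ and $g_{ij}=1$. At the point with index $j$ and positive sign, the true values are $\mu_{0j}=0$ and $\mu_{1j}=u_j\Delta-\Gamma1\{j=0\}$. Let $z_{ij}$ be the fitted value there. In particular, $z_{i*}$ is the fitted coefficient of $\psi_*$.

Multiplied by $t$, the objective of arm $i$ equals, up to an additive constant,
$$
\sum_j\big[N_{ij}z_{ij}^2-2z_{ij}(N_{ij}\mu_{ij}+S_{ij})\big]+\sum_{j:v_j>0}\tau_j(z_{ij}-u_jz_{i*})^2+\Lambda_tz_{i*}^2 .
$$
Setting the derivatives to zero gives
$$
z_{ij}=\frac{N_{ij}\mu_{ij}+S_{ij}+\tau_ju_jz_{i*}}{N_{ij}+\tau_j},\qquad z_{i*}=\frac1{D_i}\sum_ju_jg_{ij}(N_{ij}\mu_{ij}+S_{ij}),\tag{9}
$$
where $D_i=\Lambda_t+\sum_ju_j^2g_{ij}N_{ij}$. The errors in the cells enter $z_{i*}$ through
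$$
Q_i=\sum_{j\ge1}u_jg_{ij}S_{ij}.
$$

#### Step 4: The bias created in the cells

**Lemma 3.** *There are constants $c_1,C_1,\delta_0>0$ and $K\ge2$ such that, for each $\delta\le\delta_0$, the following hold eventually.*

*(a) $D_1\asymp W_t$, and $|Q_i|\le C_1\delta Z_t$ for $i=0,1$.*

*(b) If $\Delta+|z_{0*,s}|+|z_{1*,s}|\le\delta^{1/3}h_t$ for all $s\in[t/K,t]$, then $Q_1\le-c_1\delta Z_t$.*

*Proof.* In this proof, $j\ge1$ and $m=m_t$. Recall that $\theta<1/2$.

*Deterministic sums.* Put
$$
n_j=\frac{tp_j}2,\qquad b_j=\frac{n_j}{\tau_j},\qquad d_j=\frac{u_j\sqrt{n_j}\,b_j}{(1+b_j)^2},\qquad\varrho_j=n_j^{-1/2}+t^{-\beta(1-2\theta)} .
$$
By (3), $\xi\le\kappa$ and $m\le W_t$,
$$
b_j\asymp(m/j)^{\bar\alpha},\qquad u_j\sqrt{n_j}\asymp h_t^{-1}(m/j)^{1/2+\kappa},\qquad n_j\gtrsim m^\kappa(m/j)^{1+\xi}.\tag{10}
$$
We sum separately over $j\le m$ and $j>m$, using $\bar\alpha>\max\{1,2\kappa\}$. This gives
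$$
\sum_j\frac{u_j^2n_j}{1+b_j}\asymp W_t,\quad\sum_jd_j\asymp Z_t,\quad\max_jd_j\lesssim\frac{Z_t}m,\quad\sum_jd_j\varrho_j\lesssim t^{-c}Z_t .\tag{11}
$$
For the window $\mathcal J=\{j:m/K\le j\le Km\}$, it also gives, with a constant independent of $K$,
$$
\sum_{j\notin\mathcal J}d_j\lesssim K^{-1/2}Z_t .\tag{12}
$$

*Counts.* Let $\chi_{j,s}=\operatorname{sign}(z_{1j,s-1}-z_{0j,s-1})$, with $\operatorname{sign}0=0$. Given the past, round $s\ge2$ falls in cell $j$ with greedy arm 1 with probability $p_j(1+\delta\chi_{j,s})/2$. For arm 0 the sign of $\chi_{j,s}$ is reversed. Define
$$
\bar N_{ij,s}=\frac{p_j}2\sum_{s'\le s}\big(1+(2i-1)\delta\chi_{j,s'}\big),\qquad\bar\chi_j=\frac1t\sum_{s\le t}\chi_{j,s}.
$$
Define $N^{(2)}_{ij,s}$ like $N_{ij,s}$, but with squared weights. We claim that
$$
\begin{aligned}
&\mathbb E\max_{s\le t}|N_{ij,s}-\bar N_{ij,s}|^2\lesssim(n_j\varrho_j)^2,\qquad\mathbb E\max_{s\le t}|N^{(2)}_{ij,s}-\bar N_{ij,s}|\lesssim n_j\varrho_j,\\
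&\mathbb E\max_{s\le t}S_{ij,s}^2\lesssim n_j .
\end{aligned}\tag{13}
$$
To see this, let $\tilde N_{ij,s}$ count the rounds in cell $j$ with greedy arm $i$. Apart from a term $p_j/2$ due to round 1, $\tilde N-\bar N$ is a martingale with variance at most $tp_j$, so Doob's inequality applies to it.

A round $s$ in cell $j$ changes $N-\tilde N$ by at most $\omega_s-1+J_s$. It changes $N^{(2)}-\tilde N$ by at most $\omega_s^2-1+J_s$. These bounds are independent across rounds and independent of the covariates. Both have mean $O(\epsilon_s^{1-2\theta})$, and the first has bounded second moment. This proves the first line of (13). The second follows from Doob's inequality and $\mathbb E\omega_s^2\lesssim1$.

We will use (13) on dyadic time blocks. Suppose that the expected maximum of a nonnegative term over $t\in[2^l,2^{l+1}]$ is $O(2^{-cl}Z_{2^l})$. Then the term is $o(Z_t)$, by Markov's inequality and a union bound over $l$. Within a block, $n_j$, $d_j$ and $\varrho_j$ vary only by constant factors.

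Each round $s\ge2$ is a pull of arm $i$ in cell $j$ with conditional probability at least $p_j/4$. For $j\le m$ we have $n_j\gtrsim m^\kappa$. By Chernoff's bound, eventually $N_{ij}\ge n_j/4$ for all such $j$. For $j>m$ we have $\tau_j\gtrsim n_j$. So eventually
$$
N_{ij}+\tau_j\gtrsim n_j+\tau_j\qquad\text{for all }i\text{ and }j.\tag{14}
$$

*Expansion of $Q_i$.* Let
$$
U_t=\sum_{s\le t:\,j_s\ge1}\frac{\omega_su_{j_s}^2}{1+b_{j_s}} .
$$
Its summands are independent and bounded by $Cw_t$, and $\mathbb EU_t\lesssim W_t$ by (11). Hence eventually $U_t\lesssim W_t$. By (14), $\sum_ju_j^2g_{1j}N_{1j}\lesssim U_t$. Together with (8) and $\Lambda_t\lesssim W_t$, this gives $D_1\asymp W_t$.

Since $\bar N_{ij}=n_j(1+(2i-1)\delta\bar\chi_j)$, we can write
$$
\frac{\tau_j}{\bar N_{ij}+\tau_j}=\frac1{1+b_j}-\delta\,\frac{b_j}{(1+b_j)^2}\,\tilde\chi_{ij},\qquad|\tilde\chi_{ij}-(2i-1)\bar\chi_j|\le2\delta .
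$$
By (14), $g_{ij}$ differs from the left side by at most $Cb_j(1+b_j)^{-2}|N_{ij}-\bar N_{ij}|/n_j$. The resulting error in $Q_i$ is at most
$$
C\sum_jd_j\,\frac{|S_{ij}|}{\sqrt{n_j}}\,\frac{|N_{ij}-\bar N_{ij}|}{n_j}.
$$
By (13) and Cauchy–Schwarz, its expected maximum over a dyadic block is $O(\sum_jd_j\varrho_j)$. By (11), it is $o(Z_t)$.

Next consider $\sum_ju_jS_{ij}/(1+b_j)$. Given all $(X_s,J_s)$, this is a sum of Gaussian errors with predictable coefficients bounded by $\omega_su_{j_s}/(1+b_{j_s})$. It is therefore conditionally sub-Gaussian with variance proxy $Cw_tU_t$. Eventually its absolute value is at most $\sqrt{w_tW_t}\log t$, which is $o(Z_t)$ by (4). We conclude that
$$
Q_i=-\delta\sum_jd_j\,\tilde\chi_{ij}\frac{S_{ij}}{\sqrt{n_j}}+o(Z_t).\tag{15}
$$

*Brownian representation.* Let $B_{ij}$ be independent standard Brownian motions, independent of the covariates and the algorithm's coins. When arm $i$ is pulled in cell $j$ at time $s$, generate $\omega_s\sigma_se_s$ as the next unused increment of $B_{ij}$ of length $\omega_s^2$. This gives the process its correct law, and $S_{ij,s}=B_{ij}(N^{(2)}_{ij,s})$.

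For fixed $t$, the processes $\tilde B_{ij}(y)=B_{ij}(n_jy)/\sqrt{n_j}$ are independent standard Brownian motions. Put
$$
Y_j=\max_i\sup_{y\le2}|\tilde B_{ij}(y)|,\qquad\Omega_j=\max_i\sup_{\substack{y,y'\le2\\|y-y'|\le3\delta}}|\tilde B_{ij}(y)-\tilde B_{ij}(y')| .
$$
Let $F_j=F(\tilde B_{0j},\tilde B_{1j})$ for a fixed functional $F$ with all moments finite. By the Marcinkiewicz–Zygmund inequality and (11), for each $p\ge2$,
$$
\mathbb E\Big|\sum_jd_j(F_j-\mathbb EF_j)\Big|^p\le C_{p,F}\,(Z_t^2/m)^{p/2}.
$$
Since $m$ grows polynomially, taking $p$ large gives
$$
\sum_jd_jF_j=(\mathbb EF_1)\sum_jd_j+o(Z_t).\tag{16}
$$
The same holds for sums over $\mathcal J$ and over its complement.

Call cell $j$ *regular* at time $t$ if $N_{ij,s}$ and $N^{(2)}_{ij,s}$ are within $\delta n_j$ of $\bar N_{ij,s}$ for both arms and all $s\le t$. In a regular cell,
$$
\Big|\frac{N_{ij,s}}{n_j}-\frac st\Big|\le2\delta,\qquad\Big|\frac{N^{(2)}_{ij,s}}{n_j}-\frac st\Big|\le2\delta\qquad(s\le t).\tag{17}
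$$
By (13), the probability that cell $j$ is irregular at some time in a dyadic block is $O(\varrho_j/\delta)$. Also $\sum_jd_j\sqrt{\varrho_j}\lesssim t^{-c}Z_t$ by (11). Cauchy–Schwarz and the dyadic argument therefore give
$$
\sum_{j\text{ irregular}}d_j\Big(Y_j+\max_i\frac{|S_{ij}|}{\sqrt{n_j}}\Big)=o(Z_t).\tag{18}
$$
In a regular cell, $|\tilde\chi_{ij}S_{ij}|/\sqrt{n_j}\le2Y_j$. Part (a) now follows from (15), (16) and (18).

*The sign of $Q_1$.* Assume the hypothesis of (b), with $\delta\le1/(4K)$ and $t\ge1/\delta$. Take a regular cell $j\in\mathcal J$, an integer $s\in[t/K,t)$, and $y\in[s/t,(s+1)/t)$. By (9),
$$
\frac{n_js/t+\tau_{j,s}}{\sqrt{n_j}}\,z_{ij,s}=\frac{n_js/t+\tau_{j,s}}{N_{ij,s}+\tau_{j,s}}\left(\frac{S_{ij,s}}{\sqrt{n_j}}+\frac{N_{ij,s}\mu_{ij}+\tau_{j,s}u_jz_{i*,s}}{\sqrt{n_j}}\right).\tag{19}
$$
We estimate the three quantities on the right.

- By (17), the prefactor is within $4K\delta$ of $1$.
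- By (17), $S_{ij,s}/\sqrt{n_j}$ is within $\Omega_j$ of $\tilde B_{ij}(y)$, and its absolute value is at most $Y_j$.
- By (10) and (17), $N_{ij,s}+\tau_{j,s}\le C_Kn_j$ and $u_j\sqrt{n_j}\le C_K/h_t$, where $C_K$ does not depend on $\delta$. So the last fraction is at most $C_K\delta^{1/3}$ in absolute value.

Thus (19) is within $E_j=\Omega_j+4K\delta Y_j+2C_K\delta^{1/3}$ of $\tilde B_{ij}(y)$. The factor multiplying $z_{ij,s}$ is positive and is the same for both arms. Writing $G_j=\tilde B_{1j}-\tilde B_{0j}$, we obtain
$$
\chi_{j,s+1}=\operatorname{sign}G_j(y)\qquad\text{whenever }|G_j(y)|>2E_j .
$$
This argument covers every $y\in[2/K,1)$. Define
$$
\Phi_j=\int_0^1\operatorname{sign}G_j(y)\,dy,\qquad L_j=\int_0^11\{|G_j(y)|\le2E_j\}\,dy .
$$
Then $|\bar\chi_j-\Phi_j|\le4/K+2L_j$, and consequently
$$
\tilde\chi_{1j}\frac{S_{1j}}{\sqrt{n_j}}\ \ge\ F_j:=\tilde B_{1j}(1)\Phi_j-\Omega_j-Y_j\Big(2\delta+\frac4K+2L_j\Big).
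$$
The variable $F_j$ is a fixed functional of the two Brownian motions of cell $j$, and $|F_j|\le CY_j$. So (16) applies to it, even though the algorithm couples the cells.

By the martingale property and symmetry,
$$
\mathbb E[\tilde B_{1j}(1)\Phi_j]=\int_0^1\tfrac12\mathbb E|G_j(y)|\,dy=\int_0^1\sqrt{y/\pi}\,dy=\frac2{3\sqrt\pi}>\frac13 .
$$
For fixed $K$, both $\Omega_j$ and $L_j$ tend to zero almost surely as $\delta\to0$, because the zero set of $G_j$ has measure zero. By dominated convergence,
$$
\mathbb EF_j\to\frac2{3\sqrt\pi}-\frac{4\,\mathbb EY_1}K .
$$
Choosing $K$ large and then $\delta_0$ small, we have $\mathbb EF_j\ge1/3$. Now (15), (16) and (18) yield
$$
Q_1\le-\delta\Big(\frac13\sum_{j\in\mathcal J}d_j-2\,\mathbb EY_1\sum_{j\notin\mathcal J}d_j\Big)+o(Z_t).
$$
By (11) and (12), this is at most $-c_1\delta Z_t$ if $K$ was chosen large enough. $\square$

#### Step 5: Lock-in

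We restrict attention to $t\le T$. For arm 0 we have $D_0\ge N_{0*}\gtrsim t$. By (8), (9) and Lemma 3(a), eventually
$$
|z_{0*}|+|z_{00}|\lesssim\frac{\log t}{\sqrt t}+\frac{Z_t}t=o(h_t).\tag{20}
$$

For arm 1, note that $\tau_0\gtrsim W_t$, because $v_0^2\le\ell_t$. Hence $g_{10}\asymp1$ by (8). Put $\Pi_t=\Gamma+M/W_t$. Equations (4), (8) and (9) give
$$
z_{1*}=\Delta\Big(1-\frac{\Lambda_t}{D_1}\Big)-\Pi_t'+\frac{Q_1}{D_1}+o(h_t),\qquad\Pi_t'=\frac{\Gamma g_{10}N_{10}+M}{D_1}\asymp\Pi_t .\tag{21}
$$
Since $h_t$ is nonincreasing, we also have $\Delta\le c_\Delta(\Pi_t+\delta h_t)$.

We claim that, for small $\delta$, eventually
$$
-\Pi_t'+Q_1/D_1\le-c_2(\Pi_t+\delta h_t),\tag{22}
$$
where $c_2>0$ does not depend on $c_\Delta$. There are two cases.

- Suppose $\Pi_t\ge\sqrt\delta\,h_t$. By Lemma 3(a), $|Q_1|/D_1\le C\delta h_t\le C\sqrt\delta\,\Pi_t$, and (22) follows.
- Suppose $\Pi_t<\sqrt\delta\,h_t$. For $s\in[t/K,t]$ we have $\Pi_s\le K\Pi_t$ and $h_s\le Kh_t$. Applying (20), (21) and Lemma 3(a) at time $s$ gives
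$$
\Delta+|z_{0*,s}|+|z_{1*,s}|\le CK\sqrt\delta\,h_t\le\delta^{1/3}h_t .
$$
Lemma 3(b) now gives $Q_1/D_1\le-c\delta h_t$, and (22) follows again.

Fix such a $\delta$. If $c_\Delta$ is small, (21) and (22) give $z_{1*}\le-\frac12c_2(\Pi_t+\delta h_t)$ eventually. By (8) and (9),
$$
z_{10}\le g_{10}z_{1*}+\Delta+o(h_t).
$$
After decreasing $c_\Delta$ if necessary, we obtain, eventually,
$$
\max\{z_{1*},z_{10}\}\le-c\delta h_t .\tag{23}
$$
So there is a $t_2$, independent of $T$ and $M$, with the following property. With probability at least $3/4$, the estimates (8) and (23) and the inequality in (7) hold for all $t_2\le t\le T$.

It remains to treat $t<t_2$. At these times, $D_0$, $D_1$ and $g_{10}$ lie between two positive constants, and $\tau_0$ is bounded below. Let $\mathcal N=\sum_{s=2}^{t_2}\omega_s|e_s|$, whose law does not depend on $T$ or $M$. By (9), at both common points,
$$
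|\hat f_{0,t}|\le C\mathcal N,\qquad\hat f_{1,t}\le-cM+C(1+\mathcal N),
$$
with constants depending on $t_2$. For large $M_0$, the inequality in (7) therefore holds for all $t<t_2$ with probability at least $3/4$. Lock-in, (8) and (23) thus hold together with conditional probability at least $1/2$.

#### Step 6: Conclusion

Combining this with (6), we obtain an event for the actual algorithm whose probability is bounded below independently of $T$. On it, arm 0 is pulled at $x_*$ at least $cT$ times, and $\hat f_{1,T}(x_*)<0$. Hence
$$
R_T\ge cT\Delta,\qquad\|\hat f_{1,T}-f_1\|_2^2\ge\Delta^2/4 .
$$
All constants are now fixed, so $\Delta\asymp\ell_T^r+h_T$. Since $q\ge1$,
$$
1-\rho-\nu/\alpha=1-\beta\bar q-(\nu-\rho)/\alpha .
$$
Together with (3) and (5), this proves (i) and (iii).

If $\zeta=0$ and $\nu>\rho$, then $h_t\equiv1$. The same proof applies to the horizon-free version with $T=\infty$, and gives (ii). $\square$

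### 7.4 Proof of Corollary 4

(i) The condition $\beta(1-\theta)<\alpha/(\alpha+1)$ says that $\beta q<1$. If it holds, any $\nu$ slightly larger than $\rho$ satisfies the hypothesis of Theorem 2 and gives $\zeta>0$. If it fails, then $q>1$, so $\theta<\theta^*$, and (2) gives $\zeta=0$ for every $\nu$. Theorem 3 then gives linear regret.

(ii) If $\zeta>0$, then (2) gives $\beta\ge\zeta$ and $\nu-\rho\ge\zeta/r$. Therefore $2\zeta\le1-\bar q\zeta-\zeta/(r\alpha)$, that is,
$$
\zeta\le\Big(2+\bar q+\frac1{r\alpha}\Big)^{-1}=\zeta^*(\theta).
$$
Equality holds for the stated $\beta$ and $\nu$. This choice satisfies $\rho<\nu<1-\beta\theta$, because $\beta<1/3$ and $r>1/2$ imply $\beta/r<1-\beta$. Theorems 2 and 3 complete the proof. $\square$
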